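\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,text={460pt,670pt},centering]{geometry}
\usepackage{amssymb,mathrsfs,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\kk}{\mathrm{k}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\be}{\bm{\eta}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bD}{\bm{D}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cf}{\mathscr{F}}
\newcommand{\ce}{\mathscr{E}}
\newcommand{\cfi}{\mathscr{F}_{\mathrm{inv}}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[An elementary approach to optimal vaccinations]{An elementary approach to
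  optimal vaccinations: from cordons sanitaires to the reduction to atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We study the trade-off between the cost of a vaccination campaign and the effective
  reproduction number in a population described by a kernel. Delmas, Dronnier and Zitt
  showed that a \emph{cordon sanitaire} is never among the ``worst'' strategies, and that
  the search for the ``best'' and ``worst'' strategies reduces to the irreducible
  components of the population. Their proofs use the Frobenius decomposition of compact
  positive operators and a general theory of Pareto frontiers.

  We give short self-contained proofs, for the same kernels and costs. A factorization
  shows that one side of a cordon sanitaire carries the whole reproduction number, so a
  minimal subpopulation carrying it cannot be cut. The only spectral tool is Gelfand's
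  formula. We also correct two points in the statement on the ``worst'' strategies, and
  shorten the proofs of the companion results on optimal rays and independent sets.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Vaccination in a structured population}

Consider a population made of $N$ groups, and let $K_{ij}$ be the mean number of cases that
one infectious member of group $j$ causes in group $i$. A vaccination strategy is a vector
$\eta\in[0,1]^N$ recording the \textbf{fraction left unvaccinated} in each group. Its
effective reproduction number $R_e(\eta)$ is the spectral radius of
$K\cdot\mathrm{Diag}(\eta)$; see~\cite{HL}. Given a cost function $C$, the Pareto optimal
(``best'') strategies minimize the pair $(C,R_e)$, and the anti-Pareto optimal (``worst'')
strategies maximize it.

Delmas, Dronnier and Zitt~\cite{DDZ} study these strategies when $K$ is replaced by a kernel
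on a $\sigma$-finite measure space. Their main results describe the effect of
reducibility: these are \cite[Proposition~5.3]{DDZ} on cordons sanitaires and
\cite[Proposition~5.7]{DDZ} on the reduction to atoms. Our aim is to prove both directly
from the definitions. We also treat the two other results announced in the abstract
of~\cite{DDZ}. The proofs use only textbook facts; the references serve for credit and
comparison.

\subsection{Cordons sanitaires}

A strategy is a \emph{cordon sanitaire} if the unvaccinated population consists of two
parts, the first of which cannot infect the second. Sorting the columns of
$K\cdot\mathrm{Diag}(\eta)$ by part writes this matrix as $U+V$ with $VU=0$, and then:
\[
  (z-V)(z-U)=z\,\bigl(z-(U+V)\bigr).
\]
This identity, which is the classical factorization of a block triangular matrix, is valid
for bounded operators. It shows that one part alone has the same reproduction number as the
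whole. Vaccinating the other part is thus pure waste, and $\eta$ is not the worst strategy
(Theorem~\ref{th:cordon}). This last comparison is the one made in~\cite{DDZ}, where the
spectral step is quoted from~\cite{DDZ-Re}.

\subsection{Reducible populations}

For a matrix, finitely many cuts lead to the irreducible diagonal blocks, and $R_e$ is the
largest of their reproduction numbers. For a kernel the cutting need not stop: the Volterra
kernel $\ind{\{x\geq y\}}$ on $[0,1]$ has a continuum of cuts and no irreducible block. The
difficulty in the reduction theorem is therefore to establish the formula:
\begin{equation}\label{eq:intro}
  R_e(\eta)=\max_{i\in I}R_e(\eta\ind{\Omega_i}),
\end{equation}
where the \emph{atoms} $\Omega_i$ play the role of the blocks.

In~\cite{DDZ}, this formula is taken from~\cite{DDZ-Re}, which follows the decomposition of
compact positive operators due to Schwartz~\cite{Sch}. That theory also describes the
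multiplicities of the eigenvalues. It is developed further by Jang-Lewis and
Victory~\cite{JV} and by Delmas, Lefki and Zitt~\cite{DLZ}; the latter paper, on which we
rely for our account of~\cite{Sch}, again takes Schwartz's multiplicity theorem as an input.
The proof in~\cite{DDZ} uses in addition the description of optimal strategies
from~\cite{DDZ-theo}. This rests on the weak-* continuity of $R_e$, and through it on
Anselone's theory of collectively compact operators~\cite{Ans}.

We deduce~\eqref{eq:intro} from the cordon sanitaire argument instead. Take a
\emph{minimal} set $E$ such that $R_e(\eta\ind{E})=R_e(\eta)$. If $E$ could be cut, one of
its two sides would be a smaller such set. Hence $E$ is an atom. A minimal set exists
because the spectral radius is upper semicontinuous, and the same property replaces the
input from~\cite{DDZ-theo}. Eigenvalues, eigenfunctions, compactness of the operator and
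weak-* continuity of $R_e$ all disappear from the proof of the reduction
(Theorem~\ref{th:reduction}). In return, we obtain nothing about multiplicities, which that
theorem does not involve.

The minimal set is built by the usual exhaustion argument of measure theory. A descent
through invariant bands is also used by Gerlach~\cite[Theorem~4.5]{Ger} to find irreducible
restrictions of certain compact operators.

Two points of \cite[Proposition~5.7~(ii)]{DDZ} are incorrect as printed: the choice of the
cost on an atom when $C$ is not additive, and the range of validity of one formula. We
prove the corrected statement and give counterexamples in Remark~\ref{rem:correction}.

\subsection{Optimal rays and eradication}

When $R_e$ is convex and $C$ is affine, a Pareto optimal strategy with all entries below $1$
stays optimal under scaling. This is due to Poghotanyan, Feng, Glasser and Hill~\cite{PFGH}
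for matrices, and is \cite[Proposition~4.1]{DDZ} for kernels. When the support of the
kernel is symmetric, the cheapest way to reach $R_e=0$ is to vaccinate the complement of an
independent set \cite[Proposition~4.4]{DDZ}. For these two results we keep the plan
of~\cite{DDZ}. In the first, truncating earlier removes the error term. In the second, the
Cauchy--Schwarz inequality replaces a stability theorem and a comparison of spectra on
$L^p$ and $L^2$.

\subsection{Organization of the paper}

Section~\ref{sec:setting} contains the definitions and two elementary lemmas. The main
results are proved in Section~\ref{sec:main}. Section~\ref{sec:other}, which is independent
of Section~\ref{sec:main}, deals with optimal rays and independent sets.

\section{Setting, notation and elementary facts}\label{sec:setting}

\subsection{Operators and kernels}

The spectral radius of a bounded operator $T$ on a complex Banach space is given by
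Gelfand's formula:
\begin{equation}\label{eq:gelfand}
  \rho(T)=\lim_{n\to\infty}\norm{T^n}^{1/n}=\inf_{n\geq1}\norm{T^n}^{1/n}.
\end{equation}
It implies that $\rho(ST)=\rho(TS)$. It also shows that $\rho$, being an infimum of
continuous functions, is upper semicontinuous for the operator norm.

Let $(\Omega,\cf,\mu)$ be a measure space with $\mu$ non-zero and $\sigma$-finite. Sets and
functions that agree a.e.\ are identified. Fix $p\in(1,\infty)$ with conjugate exponent
$q$. Throughout, $\kk:\Omega^2\to\mathbb{R}_+$ is a measurable kernel with finite
\emph{double norm}:
\[
  \norm{\kk}_{p,q}^p=\int_\Omega\Bigl(\int_\Omega|\kk(x,y)|^q\,\mu(\rd y)\Bigr)^{p/q}
  \mu(\rd x)<\infty.
\]
By H\"older's inequality, $T_\kk g(x)=\int_\Omega\kk(x,y)g(y)\,\mu(\rd y)$ defines an
operator on $L^p$ with $\norm{T_\kk}\leq\norm{\kk}_{p,q}$, and the same holds for signed
kernels. We write $M_f$ for the multiplication by $f$, and $f\kk g$ for the kernel
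$f(x)\kk(x,y)g(y)$.

\subsection{The effective reproduction number}

The set $\Delta$ of \emph{strategies} consists of the measurable functions
$\eta:\Omega\to[0,1]$. The \emph{loss} of $\eta$ is:
\[
  R_e(\eta)=R_e[\kk](\eta)=\rho(T_{\kk\eta})=\rho(T_\kk M_\eta).
\]
We use the same formula for any bounded $\eta\geq0$, and put $R_0=R_0[\kk]=R_e(\un)$.
Clearly $R_e(\lambda\eta)=\lambda R_e(\eta)$ for $\lambda\geq0$.

\begin{lemma}[Monotonicity, semicontinuity, restriction]\label{lem:basic}
  The following properties hold.
  \begin{enumerate}[(i)]
  \item\label{it:mono} If $0\leq\kk'\leq\kk$, then $\rho(T_{\kk'})\leq\rho(T_\kk)$. In
    particular, $R_e$ is non-decreasing.
  \item\label{it:usc} If $\eta_n\to\eta$ a.e.\ in $\Delta$, then
    $\limsup_n R_e(\eta_n)\leq R_e(\eta)$.
  \item\label{it:restr} If $\mu(E)>0$, then
    $R_e(\eta\ind{E})=R_e[\ind{E}\kk\ind{E}](\eta)=R_e[\kk|_{E\times E}](\eta|_E)$.
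  \end{enumerate}
\end{lemma}

\begin{proof}
  Point~\ref{it:mono} follows from~\eqref{eq:gelfand} and
  $|T_{\kk'}^ng|\leq T_\kk^n|g|$. For Point~\ref{it:usc}, dominated convergence, in $y$ and
  then in $x$, gives $\norm{\kk\eta_n-\kk\eta}_{p,q}\to0$; so $T_{\kk\eta_n}\to
  T_{\kk\eta}$ in norm, and $\rho$ is upper semicontinuous. For Point~\ref{it:restr}, let
  $P=M_{\ind{E}}$. As $P^2=P$, we have $\rho(T_{\kk\eta}P)=\rho(PT_{\kk\eta}P)$. The last
  operator is the direct sum of the restricted operator on $L^p(E)$ and of $0$ on
  $L^p(E^c)$.
\end{proof}

\subsection{Pareto and anti-Pareto optimal strategies}

A \emph{cost} is a function $C:\Delta\to\mathbb{R}_+$ that is \emph{decreasing}:
$C(\xi)>C(\eta)$ whenever $\xi\leq\eta$ and $\xi\neq\eta$. Its maximum is $\cmax=C(0)$. The
costs in~\cite{DDZ} also satisfy $C(\un)=0$ and are \emph{continuous}, for the weak-*
topology of $L^\infty$; we mention these two hypotheses when we need them. For $\ell\geq0$
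and $c\in[0,\cmax]$, with $\sup\emptyset=0$, the optimal costs and losses are:
\begin{align*}
  C_\star(\ell)&=\inf\{C(\eta):R_e(\eta)\leq\ell\},&
  R_{e\star}(c)&=\inf\{R_e(\eta):C(\eta)\leq c\},\\
  C^\star(\ell)&=\sup\{C(\eta):R_e(\eta)\geq\ell\},&
  R_e^\star(c)&=\sup\{R_e(\eta):C(\eta)\geq c\}.
\end{align*}
They are written as minima and maxima in~\cite{DDZ}, but we shall not use that they are
attained. A strategy $\eta$ is \emph{Pareto optimal} if $C(\eta)=C_\star(R_e(\eta))$ and
$R_e(\eta)=R_{e\star}(C(\eta))$. It is \emph{anti-Pareto optimal} if
$C(\eta)=C^\star(R_e(\eta))$ and $R_e(\eta)=R_e^\star(C(\eta))$. The next characterization
is known from~\cite{DDZ-theo}; here is a direct proof.

\begin{lemma}[Optimality at a given loss]\label{lem:level}
  Let $C$ be a cost and $\ell\in[0,R_0]$. The anti-Pareto optimal strategies with loss
  $\ell$ are the maximizers of $C$ on $\{R_e\geq\ell\}$. The Pareto optimal strategies with
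  loss $\ell$ are the minimizers of $C$ on $\{R_e\leq\ell\}$.
\end{lemma}

\begin{proof}
  Optimal strategies with loss $\ell$ are maximizers (resp.\ minimizers) by definition. For
  the converse, let $\varepsilon>0$ be small. If $R_e(\eta)>\ell$, then $\eta\neq0$, and
  $(1-\varepsilon)\eta$ costs more and still has loss above $\ell$. If $R_e(\eta)<\ell$,
  then $\eta\neq\un$, and $\eta+\varepsilon(\un-\eta)$ costs less and still has loss below
  $\ell$, by Lemma~\ref{lem:basic}~\ref{it:usc}. So every maximizer and every minimizer has
  loss exactly $\ell$.

  If $\eta$ is a maximizer, a strategy with cost at least $C(\eta)$ and loss strictly above
  $\ell$ would be another maximizer, which is impossible. Thus $R_e^\star(C(\eta))=\ell$
  and $\eta$ is anti-Pareto optimal. For a minimizer, reverse the inequalities.
\end{proof}

\section{Cordons sanitaires and reduction to atoms}\label{sec:main}

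\subsection{One side of a cordon sanitaire carries the loss}

A set $A\in\cf$ is \emph{invariant} for $\kk$ if $\kk=0$ a.e.\ on $A^c\times A$. The kernel
is \emph{irreducible} if each invariant set is null or has a null complement. A strategy
$\eta\neq0$ is a \emph{cordon sanitaire} if the restriction of $\kk$ to $\{\eta>0\}$ is not
irreducible.

\begin{lemma}[Splitting]\label{lem:split}
  Let $\eta\in\Delta$, and let $A$ be invariant for $\eta\kk\eta$ (for instance, invariant
  for $\kk$). Then, we have:
  \[
    R_e(\eta)=\max\bigl(R_e(\eta\ind{A}),\,R_e(\eta\ind{A^c})\bigr).
  \]
\end{lemma}

\begin{proof}
  Put $U=T_\kk M_{\eta\ind{A}}$ and $V=T_\kk M_{\eta\ind{A^c}}$, so that
  $U+V=T_{\kk\eta}$. The hypothesis gives $M_{\eta\ind{A^c}}T_\kk M_{\eta\ind{A}}=0$. Hence
  $VU=0$ and, for $z\in\mathbb{C}$:
  \[
    (z-V)(z-U)=z\,(z-T_{\kk\eta}).
  \]
  The left-hand side is invertible when $|z|>\max(\rho(U),\rho(V))$. This proves the
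  inequality $\leq$, and monotonicity gives the other one.
\end{proof}

The following is \cite[Proposition~5.3]{DDZ}, without the hypotheses that $C$ is continuous
and $R_0>0$.

\begin{theorem}[Cordons sanitaires]\label{th:cordon}
  For any cost $C$, no cordon sanitaire is anti-Pareto optimal.
\end{theorem}

\begin{proof}
  If $\eta$ is a cordon sanitaire, then $\{\eta>0\}$ is the disjoint union of two sets $A$
  and $B$ of positive measure with $\kk=0$ a.e.\ on $B\times A$. So $A$ is invariant for
  $\eta\kk\eta$. Both $\eta\ind{A}$ and $\eta\ind{A^c}$ cost strictly more than $\eta$, and
  by Lemma~\ref{lem:split} one of them has the same loss. Thus
  $C(\eta)<C^\star(R_e(\eta))$.
\end{proof}

\subsection{One atom carries the loss}

Let $\cfi$ be the $\sigma$-field generated by the invariant sets of $\kk$. Say that $A$
\emph{cuts} $E$ if both $E\cap A$ and $E\setminus A$ have positive measure. An \emph{atom}
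is a set $E\in\cfi$ of positive measure that is cut by no element of $\cfi$. It is
\emph{non-zero} if $\kk$ does not vanish a.e.\ on $E\times E$. Two atoms are a.e.\ equal or
a.e.\ disjoint, and $\mu$ is $\sigma$-finite. So the non-zero atoms form an at most
countable family $(\Omega_i,\,i\in I)$, which we take pairwise disjoint.

\begin{proposition}[Localization on an atom]\label{prop:atom}
  If $\eta\in\Delta$ and $R_e(\eta)>0$, then $R_e(\eta\ind{\Omega_i})=R_e(\eta)$ for some
  $i\in I$.
\end{proposition}

\begin{proof}
  Consider the family:
  \[
    \ce=\{E\in\cfi:\ R_e(\eta\ind{E})=R_e(\eta)\}.
  \]
  It contains $\Omega$. By Lemma~\ref{lem:basic}~\ref{it:mono} and~\ref{it:usc}, it is
  stable under intersections of non-increasing sequences. Let $\nu$ be a finite measure
  with the same null sets as $\mu$. Starting from $E_0=\Omega$, choose for $n\geq1$ a set
  $E_n\in\ce$ such that:
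  \[
    E_n\subset E_{n-1}\quad\text{and}\quad
    \nu(E_n)\leq\tfrac1n+\inf\{\nu(F):\ F\in\ce,\ F\subset E_{n-1}\}.
  \]
  Then $E=\bigcap_nE_n$ belongs to $\ce$ and is minimal: if $F\in\ce$ and $F\subset E$,
  then $\nu(E)\leq\nu(F)+1/n$ for all $n$, so $F=E$ a.e.

  Let $A$ be invariant. By Lemma~\ref{lem:split} applied to $\eta\ind{E}$, one of $E\cap A$
  and $E\setminus A$ belongs to $\ce$, and hence equals $E$ a.e. So $A$ does not cut $E$.
  The measurable sets that do not cut $E$ form a $\sigma$-field, which therefore contains
  $\cfi$. Since $R_e(\eta\ind{E})>0$, the set $E$ has positive measure and is an atom. It
  is non-zero by Lemma~\ref{lem:basic}~\ref{it:restr}.
\end{proof}

\subsection{Optimal strategies for reducible kernels}

For $i\in I$, put $\kk_i=\ind{\Omega_i}\kk\ind{\Omega_i}$ and $r_i=R_0[\kk_i]$. Let
$C_i^\star$ and $R_i^\star$ be the functions $C^\star$ and $R_e^\star$ for the kernel
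$\kk_i$ on $\Omega$ and the cost $C$.

As in~\cite{DDZ}, bold letters refer to an atom taken in isolation: $\bk_i$ and $\be_i$ are
the restrictions of $\kk$ and $\eta$ to $\Omega_i$. A strategy $\xi$ on $\Omega_i$ can be
extended to $\Omega$ by $1$ or by $0$, which gives two costs on $\Omega_i$:
\[
  \bC_i(\xi)=C(\xi\ind{\Omega_i}+\ind{\Omega_i^c})
  \quad\text{and}\quad
  \bD_i(\xi)=C(\xi\ind{\Omega_i}).
\]
Let $\bC_{i,\star}$ and $\bC_i^\star$ be the optimal costs for $\bk_i$ and $\bC_i$. When
$C(\un)=0$, the functions $C_i^\star$, $\bC_{i,\star}$ and $\bC_i^\star$ vanish on
$(r_i,\infty)$, in agreement with the convention of~\cite{DDZ}. Finally, $C$ is
\emph{extensive} if:
\[
  C(\eta\wedge\eta')=C(\eta)+C(\eta')\quad\text{whenever}\quad\eta\vee\eta'=\un.
\]

\begin{theorem}[Reduction to atoms]\label{th:reduction}
  Assume that $R_0>0$ and that $C$ is a continuous cost with $C(\un)=0$. Let
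  $\eta\in\Delta$ and $\ell\in[0,R_0]$.
  \begin{enumerate}[(i)]
  \item\label{it:loss} \textbf{The loss.} We have:
    \[
      R_e(\eta)=\max_{i\in I}R_e(\eta\ind{\Omega_i})
      =\max_{i\in I}R_e[\kk_i](\eta\ind{\Omega_i})=\max_{i\in I}R_e[\bk_i](\be_i).
    \]
  \item\label{it:anti} \textbf{The worst strategies.} We have:
    \[
      R_e^\star=\max_{i\in I}R_i^\star\ \text{ on }[0,\cmax]
      \quad\text{and}\quad
      C^\star=\max_{i\in I}C_i^\star\ \text{ on }[0,R_0].
    \]
    The strategy $\eta$ is anti-Pareto optimal with loss $\ell$ if and only if there is
    $j\in\operatorname{argmax}_{i\in I}C_i^\star(\ell)$ such that $\eta=0$ on $\Omega_j^c$
    and $\be_j$ is anti-Pareto optimal with loss $\ell$ for $\bk_j$ and $\bD_j$.

    If $C$ is extensive, then $\bD_j$ can be replaced by $\bC_j$, and for all $i\in I$:
    \begin{equation}\label{eq:shift}
      C_i^\star=\bC_i^\star+C(\ind{\Omega_i})\quad\text{on }[0,r_i].
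    \end{equation}
  \item\label{it:pareto} \textbf{The best strategies.} Assume that $C$ is extensive. Then,
    we have:
    \[
      C_\star=\sum_{i\in I}\bC_{i,\star}\quad\text{on }[0,R_0].
    \]
    The strategy $\eta$ is Pareto optimal with loss $\ell$ if and only if $\eta=1$ outside
    $\bigcup_{i\in I}\Omega_i$ and, for each $i\in I$, $\be_i$ is Pareto optimal with loss
    $\min(\ell,r_i)$ for $\bk_i$ and $\bC_i$. In that case $\be_i=\un$ whenever
    $r_i\leq\ell$.
  \end{enumerate}
\end{theorem}

\begin{remark}[Two corrections]\label{rem:correction}
  This is \cite[Proposition~5.7]{DDZ} with two changes in Point~\ref{it:anti}, both of
  which are needed.

  First, the equivalence is stated there with $\bC_j$ even if $C$ is not extensive. Take
  $\Omega=\{1,2,3\}$ with the counting measure, write $v=\un-\eta$, and set:
  \[
    \kk=\begin{pmatrix}1&1&0\\1&1&0\\0&0&1/2\end{pmatrix},
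    \qquad C(\eta)=(1+2v_3)\,v_1+2v_2+v_3.
  \]
  The atoms are $\Omega_1=\{1,2\}$ and $\Omega_2=\{3\}$, and $R_e(\eta)\geq1$ means
  $v_1+v_2\leq1$. By Lemma~\ref{lem:level}, the only anti-Pareto optimal strategy with loss
  $1$ is $\eta=(0,1,0)$. On $\Omega_1$ with the cost $\bC_1=v_1+2v_2$, the only one is
  $(1,0)$, which is not the restriction of $\eta$.

  Second, \eqref{eq:shift} is stated there with no restriction on the range. Beyond $r_i$,
  both optimal costs vanish, whereas $C(\ind{\Omega_i})>0$ as soon as there are two atoms.
  In the example above with the uniform cost $v_1+v_2+v_3$, the formula for $i=2$ and
  $\ell=1$ would read $0=0+2$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:reduction}]
  Proposition~\ref{prop:atom} with $\eta=\un$ shows that $I\neq\emptyset$. The first
  equality in Point~\ref{it:loss} follows from monotonicity and, if $R_e(\eta)>0$, from
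  that proposition. The other two follow from Lemma~\ref{lem:basic}~\ref{it:restr}. In
  particular:
  \begin{equation}\label{eq:levels}
    \{R_e\geq\ell\}=\bigcup_{i\in I}\{R_e[\kk_i]\geq\ell\}
    \quad\text{and}\quad
    \{R_e\leq\ell\}=\bigcap_{i\in I}\{R_e[\kk_i]\leq\ell\},
  \end{equation}
  where $R_e[\kk_i](\eta)=R_e[\bk_i](\be_i)$ depends only on $\be_i$. By
  Lemma~\ref{lem:level}, it remains to maximize $C$ on the union and to minimize it on the
  intersection.

  \medskip

  We prove Point~\ref{it:anti}. Exchanging suprema gives $R_e^\star=\sup_iR_i^\star$ and
  $C^\star=\sup_iC_i^\star$. Since the atoms are disjoint, we have:
  \[
    \sum_{i\in I}r_i^p\leq\sum_{i\in I}\norm{\kk_i}_{p,q}^p\leq\norm{\kk}_{p,q}^p<\infty,
  \]
  so only finitely many $r_i$ exceed a given positive number. Both suprema over $i$ are
  therefore maxima, because $0\leq R_i^\star\leq r_i$, $C_i^\star(\ell)=0$ for $\ell>r_i$,
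  and $C_i^\star(0)=\cmax$ for all $i$.

  The strategy $\eta$ maximizes $C$ on the union in~\eqref{eq:levels} if and only if it
  maximizes $C$ on $\{R_e[\kk_j]\geq\ell\}$ for some $j$ with
  $C_j^\star(\ell)=C^\star(\ell)$. This constraint involves only $\be_j$, and $C$ is
  decreasing. So the condition means that $\eta=0$ on $\Omega_j^c$ and that $\be_j$
  maximizes $\bD_j$ on $\{R_e[\bk_j]\geq\ell\}$ (in particular $\ell\leq r_j$).
  Lemma~\ref{lem:level}, applied on $\Omega_j$, gives the equivalence.

  If $C$ is extensive, the pair $\xi\ind{\Omega_i}+\ind{\Omega_i^c}$ and $\ind{\Omega_i}$
  yields $\bD_i(\xi)=\bC_i(\xi)+C(\ind{\Omega_i})$. The two costs thus have the same
  maximizers. Taking suprema on $\{R_e[\bk_i]\geq\ell\}$, which is non-empty for
  $\ell\leq r_i$, gives~\eqref{eq:shift}.

  \medskip

  We prove Point~\ref{it:pareto}. The set function $m(E)=C(\eta\ind{E}+\ind{E^c})$ is
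  finitely additive, as $C$ is extensive. It is continuous along increasing sequences, as
  pointwise convergence in $\Delta$ implies weak-* convergence. So $m$ is a finite measure
  and, with $W=\Omega\setminus\bigcup_i\Omega_i$:
  \[
    C(\eta)=m(\Omega)=m(W)+\sum_{i\in I}\bC_i(\be_i).
  \]
  By~\eqref{eq:levels}, the constraint $R_e(\eta)\leq\ell$ leaves $\eta$ free on $W$ and
  acts on each $\be_i$ separately, as $R_e[\bk_i](\be_i)\leq\min(\ell,r_i)$. The term
  $m(W)$ is non-negative, and vanishes exactly when $\eta=1$ on $W$. The term of index $i$
  has infimum $\bC_{i,\star}(\ell)$. Gluing strategies on the atoms that approach these
  infima, with errors of arbitrarily small sum, we get
  $C_\star(\ell)=\sum_i\bC_{i,\star}(\ell)$. This sum is finite, so $\eta$ is a minimizer
  if and only if each term is minimal. Lemma~\ref{lem:level}, applied on each $\Omega_i$,
  gives the equivalence. If $r_i\leq\ell$, the constraint on $\be_i$ is void and the only
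  minimizer is $\un$.
\end{proof}

\section{Optimal rays and strategies that stop the transmission}\label{sec:other}

\subsection{Optimal rays}

The next statement is \cite[Proposition~4.1]{DDZ}.

\begin{proposition}[Scaling an optimal strategy]\label{prop:ray}
  Let $C(\eta)=\int_\Omega(1-\eta)\,c\,\rd\mu$ with $c\in L^1$ positive, and assume that
  $R_e$ is convex on $\Delta$. Let $\eta_\star$ be Pareto optimal with $\eta_\star<1$ a.e.
  Then every multiple $\lambda\eta_\star\in\Delta$, $\lambda\geq0$, is Pareto optimal, and
  $C_\star(0)=\cmax$.
\end{proposition}

The outcomes $(C,R_e)$ of these multiples thus form a segment of the Pareto frontier that
ends at $(\cmax,0)$.

\begin{proof}
  By Lemma~\ref{lem:level}, it is enough to show that for $\xi\in\Delta$ and
  $\lambda\geq0$:
  \begin{equation}\label{eq:ray}
    R_e(\xi)\leq\lambda R_e(\eta_\star)\quad\Longrightarrow\quad
    \int_\Omega\xi c\,\rd\mu\leq\lambda\int_\Omega\eta_\star c\,\rd\mu.
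  \end{equation}
  Let $\lambda>0$. For $t\in(0,1)$, put $\xi_t=\min\bigl(\xi/\lambda,(1-\eta_\star)/t\bigr)$,
  so that $(1-t)\eta_\star+t\xi_t\in\Delta$. By homogeneity, $R_e$ is convex on all bounded
  non-negative functions. Since $R_e(\xi_t)\leq R_e(\xi)/\lambda\leq R_e(\eta_\star)$, this
  strategy has loss at most $R_e(\eta_\star)$. It therefore costs at least $C(\eta_\star)$,
  that is, $\int\xi_tc\,\rd\mu\leq\int\eta_\star c\,\rd\mu$. As $t\downarrow0$, we have
  $\xi_t\uparrow\xi/\lambda$ a.e., and~\eqref{eq:ray} follows.

  If $R_e(\xi)=0$, this applies to every $\lambda>0$ and gives $\xi=0$. This settles the
  case $\lambda=0$ and shows that $C_\star(0)=\cmax$.
\end{proof}

\subsection{Independent sets}

A set $A\in\cf$ is \emph{independent} if $\kk=0$ a.e.\ on $A\times A$; see~\cite{HR}. The
next statement contains \cite[Proposition~4.4]{DDZ}.

\begin{proposition}[Cost of stopping the transmission]\label{prop:indep}
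  Assume that $\{\kk>0\}$ is a.e.\ a symmetric subset of $\Omega^2$, and let $C$ be a
  continuous cost. Then $R_e(\eta)=0$ if and only if $\{\eta>0\}$ is independent. Moreover:
  \[
    C_\star(0)=\min\{C(\ind{A}):\ A\text{ independent}\},
  \]
  and the Pareto optimal strategies with loss $0$ are the indicators of the independent
  sets that reach this minimum.
\end{proposition}

\begin{proof}
  If $\{\eta>0\}$ is independent, then $T_{\kk\eta}^2=T_\kk T_{\eta\kk\eta}=0$, so
  $R_e(\eta)=0$. Otherwise, by symmetry of the support and $\sigma$-finiteness, there are
  $\varepsilon>0$ and a set $F$ of finite measure such that the symmetric set:
  \[
    G=\bigl\{(x,y)\in F^2:\ \min\bigl(\eta(x),\eta(y),\kk(x,y),\kk(y,x)\bigr)
    \geq\varepsilon\bigr\}
  \]
  has positive measure. Put $S=T_{\ind{G}}$ and $a_n=\mu(F)^{-1}\int_FS^n\ind{F}\,\rd\mu$,
  so that $a_1>0$. H\"older's inequality gives $a_n\leq\norm{S^n}$. The Cauchy--Schwarz
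  inequality and the symmetry of $G$ give:
  \[
    a_n^2\leq\mu(F)^{-1}\int_\Omega(S^n\ind{F})^2\,\rd\mu=a_{2n}.
  \]
  Hence $a_1^n\leq\norm{S^n}$ when $n$ is a power of $2$, and $\rho(S)\geq a_1$. Since
  $\kk\eta\geq\varepsilon^2\ind{G}$, we get $R_e(\eta)\geq\varepsilon^2a_1>0$.

  Let $h\geq0$ be integrable on $\Omega^2$ with $\{h>0\}=\{\kk>0\}$. By the above,
  $Z=\{R_e=0\}$ is the zero set in $\Delta$ of
  $\eta\mapsto\iint\eta(x)h(x,y)\eta(y)\,\mu(\rd x)\mu(\rd y)$. Approximating $h$ in $L^1$
  by finite sums of products $f(x)g(y)$ with $f,g\in L^1$ shows that this map is a uniform
  limit of weak-* continuous maps. So $Z$ is closed in $\Delta$, which is weak-* compact by
  the Banach--Alaoglu theorem, and $C$ has a minimizer on $Z$. Any minimizer satisfies
  $\eta\leq\ind{\{\eta>0\}}\in Z$, hence $\eta=\ind{\{\eta>0\}}$ because $C$ is decreasing.
  We conclude with Lemma~\ref{lem:level}.
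\end{proof}

\begin{thebibliography}{99}

\bibitem{Ans} P.~M. Anselone, \emph{Collectively compact operator approximation theory and
    applications to integral equations}, Prentice-Hall, 1971.

\bibitem{DDZ} J.-F. Delmas, D.~Dronnier and P.-A. Zitt, \emph{Optimal vaccinations: cordons
    sanitaires, reducible population and optimal rays}, arXiv:2209.07381 (2022).

\bibitem{DDZ-theo} J.-F. Delmas, D.~Dronnier and P.-A. Zitt, \emph{Targeted vaccination
    strategies for an infinite-dimensional SIS model}, arXiv:2103.10330 (2021).

\bibitem{DDZ-Re} J.-F. Delmas, D.~Dronnier and P.-A. Zitt, \emph{The effective reproduction
    number: convexity, concavity and invariance}, J. Eur. Math. Soc. \textbf{27} (2025),
  3249--3274.

\bibitem{DLZ} J.-F. Delmas, K.~Lefki and P.-A. Zitt, \emph{Atoms and associated spectral
    properties for positive operators on $L^p$}, Pacific J. Math. \textbf{337} (2025),
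  87--136; arXiv:2310.15616.

\bibitem{Ger} M.~Gerlach, \emph{On the peripheral point spectrum and the asymptotic
    behavior of irreducible semigroups of Harris operators}, arXiv:1201.3531 (2012).

\bibitem{HL} A.~N. Hill and I.~M. Longini Jr., \emph{The critical vaccination fraction for
    heterogeneous epidemic models}, Math. Biosci. \textbf{181} (2003), 85--106.

\bibitem{HR} J.~Hladk\'y and I.~Rocha, \emph{Independent sets, cliques, and colorings in
    graphons}, European J. Combin. \textbf{88} (2020), 103108.

\bibitem{JV} R.-J. Jang-Lewis and H.~D. Victory Jr., \emph{On the ideal structure of
    positive, eventually compact linear operators on Banach lattices}, Pacific J. Math.
  \textbf{157} (1993), 57--85.

\bibitem{PFGH} G.~Poghotanyan, Z.~Feng, J.~W. Glasser and A.~N. Hill, \emph{Constrained
    minimization problems for the reproduction number in meta-population models}, J. Math.
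  Biol. \textbf{77} (2018), 1795--1831.

\bibitem{Sch} J.~Schwartz, \emph{Compact positive mappings in Lebesgue spaces}, Comm. Pure
  Appl. Math. \textbf{14} (1961), 693--705.

\end{thebibliography}

\end{document}
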